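# PUAS: Minimax Learning from Attribution Sets (Positive) and Unlabeled Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *learning from attribution sets*, a learner sees $n$ clicks but no labels. Each conversion is reported only as a window of $k$ consecutive clicks, in which the converting click is placed according to a prior $\pi$. The best known excess risk for a class of VC dimension $d$ is $\widetilde O(\Sigma^{-1}\sqrt{d/n})$, where $\Sigma=\|\pi\|_2^2$, and the optimal dependence on $\pi$ has been open. This study determines that dependence by viewing the problem as learning from positive and unlabeled data. With conversion rate $p$, we reduce the factor $\Sigma^{-1}$ to $(1+p/\Sigma)^{1/2}$. When the sets arrive unordered, we prove a matching lower bound for every prior. When their order is known, the same rate is optimal for smooth priors. For uniform and time-decay priors, however, the optimal factor falls to $(1+p/\Sigma)^{1/3}$. Under the balanced error, the upper and lower bounds agree up to constants for every class with $d\ge2$.

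## 1 Introduction

Predicting whether an advertisement click leads to a *conversion*, such as a purchase, is one of the largest applications of supervised learning. Ordinary training requires a link between each conversion and the click that caused it. Browser privacy restrictions increasingly remove this link.

For example, a publisher may record all clicks of a campaign but learn only the times at which purchases occur. Each purchase then points to a window of recent clicks, called an *attribution set*. The windows overlap, and no click is known to be positive.

Applebaum et al. (2026) formalize this problem. For bounded Lipschitz losses, they construct an unbiased risk estimator and prove an excess risk bound with leading term $R_n/\Sigma$. Here, $R_n$ is the Rademacher complexity and $1/\Sigma$ is the effective window length. For a uniform prior, this guarantee requires $k^2$ times as many clicks as supervised learning. Their result leaves open how much of this cost is necessary. To our knowledge, neither a better upper bound nor a lower bound depending on $\pi$ was available.

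**Content of this study.** Our starting point is the work of Kato, Kozai, and Inokuchi (2025) on treatment effects with treated and unlabeled units. They write the unlabeled group as a mixture whose weight is the propensity score of a hidden indicator, and they invert this mixture. They then show that plain inverse weighting is inefficient, and that replacing its terms by residuals removes the inefficiency.

The same structure is present here. Given the attribution sets, each feature vector follows a mixture of the positive and negative distributions. The mixing weight is a propensity score that the learner can compute, and its variance determines the minimax rate. We call the resulting residual-based method PUAS, for the positive–unlabeled view of attribution sets.

We obtain the following results.

- For every prior, PUAS has excess risk $O(\sqrt{d(1+p/\Sigma)/n})$. In particular, it attains the usual $\sqrt{d/n}$ rate whenever $p\le\Sigma$.
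- For unordered sets, we prove a matching lower bound for every prior.
- For ordered sets and smooth priors, the same lower bound holds.
- For ordered sets and time-decay priors, we obtain $O(\sqrt{d(1+p/\Sigma)^{2/3}/n})$, again with a matching lower bound.
- For ordered sets and an arbitrary prior, we express the large-sample minimax rate through the variance of the propensity score.

For a uniform prior, the factor $k^2$ in the sample size thus becomes $1+pk$ without the order and $(1+pk)^{2/3}$ with it.

Section 2 formulates the problem, and Section 3 gives two general lemmas. Sections 4 and 5 treat the unordered and ordered settings. Appendix A discusses related work, and the remaining appendices contain the proofs.

## 2 Problem setting

### 2.1 Risk and quantity of interest

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. from an unknown distribution $P$ on $\mathcal X\times\{0,1\}$ with $P(Y=1)=p\in(0,1/2]$. Any loss of a hypothesis $h\in\mathcal H$ can be written as $u_h(x)+y\,v_h(x)$. We assume that $|v_h|\le1$ and denote the expected loss by $R(h)$.

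We measure the size of a function class by its normalized worst-case Rademacher complexity,
$$
\mathfrak c(\mathcal F)=\sup_m\sup_{x_1,\dots,x_m}\frac1{\sqrt m}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\varepsilon_if(x_i)\Big|,
$$
where the $\varepsilon_i$ are independent uniform signs. Let $\mathfrak c_u$ and $\mathfrak c_v$ be its values for $\{u_h\}$ and $\{v_h\}$. A binary class of VC dimension $d\ge1$ satisfies $\mathfrak c\le C\sqrt d$ (Vershynin, 2018, Section 8.3).

Because conversions may be rare, we state minimax results for the *balanced error*
$$
\mathrm{BER}(h)=\tfrac12P(h(X)=0\mid Y=1)+\tfrac12P(h(X)=1\mid Y=0).
$$
For a binary class $\mathcal H$ of VC dimension $d\ge2$, our quantity of interest is
$$
\mathfrak M=\inf_{\widehat h}\ \sup_{P:\,P(Y=1)=p}\Big\{\mathbb E\,\mathrm{BER}(\widehat h)-\inf_{h\in\mathcal H}\mathrm{BER}(h)\Big\}.
$$
The learner may be randomized and may output a classifier outside $\mathcal H$. The choice $u_h=ph$ and $v_h=-h$ gives
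$$
R(h)=-\mathrm{Cov}(Y,h(X))=2p(1-p)\big(\mathrm{BER}(h)-\tfrac12\big).\tag{1}
$$

### 2.2 Observations with two settings

Each click has a delay $D_i\in\{0,\dots,k-1\}$. The delays are independent of one another and of the data. A click with $k<i\le n-k$ is called *regular*, and its delay has law $\pi$. The other clicks may have arbitrary delay laws, which accommodates any boundary convention. As in Applebaum et al. (2026), $p$ and the delay laws are known. Section 4.3 relaxes this assumption.

Let $\tau_1<\dots<\tau_M$ be the indices with $Y_i=1$. The $j$-th conversion produces the *report* $T_j=\tau_j+D_{\tau_j}$, which specifies the attribution set $\{T_j-k+1,\dots,T_j\}$. The learner observes $X_1,\dots,X_n$ and a variable $Z$ of one of two forms.

- **Unordered setting:** $Z=(N_t)_t$, where $N_t$ is the number of reports equal to $t$.
- **Ordered setting:** $Z=(T_1,\dots,T_M)$.

We write $\mathfrak M^{\rm un}$ and $\mathfrak M^{\rm ord}$ for the corresponding minimax risks. Clearly, $\mathfrak M^{\rm ord}\le\mathfrak M^{\rm un}$.

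### 2.3 Difference between the two settings

A platform that releases only time stamps produces the unordered setting. The ordered setting also reveals which of two reports comes from the earlier click. Applebaum et al. (2026) index their sets by the rank $j$, although their estimator uses the rank only for truncation and normalization. We therefore study both readings of their model.

**Notation.** Let $\Sigma=\sum_r\pi(r)^2\in[1/k,1]$, and set $\pi(r)=0$ outside $\{0,\dots,k-1\}$. The letters $c$ and $C$ denote positive constants, and $\asymp$ denotes equality up to constant factors. Constants are universal unless a dependence is indicated. We assume that all suprema are measurable and that empirical minimizers exist.

## 3 Example of risk estimators

### 3.1 The inverse weighting estimator

Define the *propensity score* $g_i=\mathbb P(Y_i=1\mid Z)$. It depends on $P$ only through $p$. Since $Z$ is independent of the features given the labels,
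$$
\mathbb E[v_h(X_i)\mid Z]=g_i\,\mathbb E[v_h(X)\mid Y=1]+(1-g_i)\,\mathbb E[v_h(X)\mid Y=0].\tag{2}
$$
This is the counterpart of the mixture identity in Kato et al. (2025). Let $\Delta_h=\mathbb E[v_h(X)\mid Y=1]-\mathbb E[v_h(X)\mid Y=0]$. For every function $W_i$ of $Z$, we have
$$
R(h)=\mathbb Eu_h+p\,\mathbb Ev_h+p(1-p)\Delta_h,\qquad
\mathrm{Cov}(W_i,v_h(X_i))=\mathrm{Cov}(W_i,g_i)\,\Delta_h.\tag{3}
$$
Any weight with $\mathrm{Cov}(W_i,g_i)=p(1-p)$ therefore identifies the risk.

One such weight is $A_i=\Sigma^{-1}\sum_r\pi(r)N_{i+r}$, for $2k<i\le n-2k$. If $\mathbb Ev_h$ is known, we can estimate $p(1-p)\Delta_h$ by averaging $A_i(v_h(X_i)-\mathbb Ev_h)$ over $m$ clicks. Apart from truncation and boundary corrections, this is the estimator of Applebaum et al. (2026).

### 3.2 Toward efficient estimators

When $X$ and $Y$ are independent, the variance of this average is at least $(p/\Sigma)^2\,\mathrm{Var}(v_h)/m$, because $\mathbb EA_i=p/\Sigma$. The mean of the weight adds noise but carries no signal. By (3) and the Cauchy–Schwarz inequality, the identifying weight with the smallest second moment is proportional to the residual $g_i-p$. Its second moment is $p^2(1-p)^2/\mathrm{Var}(g_i)$.

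The next lemma shows that the variance of the propensity score limits all learners, including nonlinear ones. A subscript $q$ indicates independent labels $Y_i\sim\mathrm{Bernoulli}(q_i)$. Define
$$
\mathcal V(\gamma)=\sup_{q:\ \max_i|q_i-p|\le\gamma p}\ \sum_{i=1}^n\mathrm{Var}_q\big(\mathbb E_q[Y_i\mid Z]\big),\qquad
\mathcal V'=\sum_{i=1}^n\mathrm{Var}\big(\mathbb E[Y_i\mid Z,Y_{<i}]\big).
$$

**Lemma 3.1.** *If $0<\gamma\le1/2$ and $\gamma^2\min\{\mathcal V(\gamma),\mathcal V'\}\le d/400$, then $\mathfrak M\ge\gamma/16$.*

For the upper bounds, fix a set $I$ of $m$ clicks and weights $(W_i)_{i\in I}$ that are functions of $Z$. Let $\overline W$ be their average. The PUAS estimator is
$$
\widehat R(h)=\frac1m\sum_{i\in I}\Big\{u_h(X_i)+\big(p+W_i-\overline W\big)v_h(X_i)\Big\},\qquad\widehat h\in\arg\min_{h\in\mathcal H}\widehat R(h).\tag{4}
$$

**Lemma 3.2.** *Let $B=m^{-1}\sum_{i\in I}W_i(Y_i-p)$. Suppose that*
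$$
\frac1m\sum_{i\in I}\mathbb EW_i^2\le\kappa_1,\qquad\mathbb EB=p(1-p),\qquad\mathrm{Var}(B)\le\frac{\kappa_2}m.
$$
*Then*
$$
\mathbb ER(\widehat h)-\inf_{\mathcal H}R\ \le\ 2\,\mathbb E\sup_{\mathcal H}|\widehat R-R|\ \le\ \frac C{\sqrt m}\Big\{\mathfrak c_u+(1+\mathfrak c_v)(p+\sqrt{\kappa_1})+\sqrt{\kappa_2}\Big\}.
$$

## 4 Minimax learning under the unordered setting

### 4.1 Lower bound

**Theorem 4.1 (Lower bound in the unordered setting).** *For every prior $\pi$,*
$$
\mathfrak M^{\rm un}\ge c\min\Big\{1,\sqrt{\frac d{p(n\Sigma+k)}}\Big\}.
$$

The propensity score involves a sum over all matchings of reports to clicks, so it is difficult to evaluate. The proof in Appendix E avoids this sum. It uses only the fact that transferring a report to a click without a conversion leaves $Z$ unchanged.

### 4.2 Efficient estimator

Let $a$ be supported on $\{0,\dots,k-1\}$ and satisfy $\sum_ra(r)\pi(r)=1$. In (4), take
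$$
I=\{2k+1,\dots,n-2k\},\qquad W_i=\sum_ra(r)(N_{i+r}-p).\tag{5}
$$

**Theorem 4.2 (Upper bound in the unordered setting).** *If $n\ge8k$, then*
$$
\mathbb ER(\widehat h)-\inf_{\mathcal H}R\le C\Big\{\frac{\mathfrak c_u}{\sqrt n}+(1+\mathfrak c_v)\|a\|_2\sqrt{\frac pn}\Big\}.
$$
*The choice $a=\pi/\Sigma$ gives $\|a\|_2=\Sigma^{-1/2}$.*

Combining the two theorems with (1) determines the minimax rate.

**Corollary 4.3.** *For every prior, every $p\le1/2$, every class of VC dimension $d\ge2$, and every $n\ge8k/\Sigma$,*
$$
\mathfrak M^{\rm un}\asymp\min\Big\{1,\sqrt{\frac d{np\Sigma}}\Big\}.
$$

The case $k=1$ is supervised learning. One unordered attribution set is therefore worth $\Theta(\Sigma)$ labeled conversions.

**Remark (Other losses).** The hard instance in Lemma 3.1 uses a class of VC dimension $\lfloor d/2\rfloor$ whose members all satisfy $\mathbb Eh(X)=1/2$. On this class, the excess zero–one risk, which is also the excess square risk, equals $4p(1-p)$ times the excess balanced error. Hence, for learners that output a member of the class, as in Applebaum et al. (2026), all our lower bounds transfer to these losses after multiplication by $p$.

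**Remark (High probability).** Let $J=\lceil8\log(1/\delta)\rceil$ and suppose that $n\ge8kJ$. Split the stream into $J$ segments and compute (4)–(5) within each. The resulting estimates are independent. By Markov's and Hoeffding's inequalities, the minimizer of their pointwise median satisfies the bound of Theorem 4.2, multiplied by $C\sqrt J$, with probability at least $1-\delta$.

### 4.3 Unknown prior and conversion rate

The residual $W_i-\overline W$ from (5) does not involve $p$. We may replace the remaining $p$ in (4) by $M/n$, at an expected cost of at most $2\sqrt{p/n}$.

Moreover, the flat kernel $a\equiv1$ is valid for every prior. Without knowing $\pi$ or $p$, we thus obtain Theorem 4.2 with $\|a\|_2=\sqrt k$. This is optimal whenever $\Sigma\asymp1/k$.

## 5 Minimax learning under the ordered setting

In this setting, priors with comparable values of $\Sigma$ can have different rates.

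### 5.1 Smooth priors

Define $\rho\geq 0$ by $\rho^2=\sum_{r\in\mathbb Z}\big(\sqrt{\pi(r)}-\sqrt{\pi(r-1)}\big)^2$.

**Theorem 5.1 (Lower bound for smooth priors).** *For every prior,*
$$
\mathfrak M^{\rm ord}\ge c\min\Big\{1,\sqrt{\frac d{p(n\rho+k)}}\Big\}.
$$

If $\rho\le C\Sigma$, then Corollary 4.3 also holds for $\mathfrak M^{\rm ord}$. An example is $\pi(r)\propto(r+1)^2(k-r)^2$, for which $\rho\asymp\Sigma\asymp1/k$. Consequently, no guarantee that depends on $\pi$ only through $\Sigma$ can improve the order of Theorem 4.2, even with ordered sets.

### 5.2 Time-decay priors

**Assumption 5.2 (Time decay).** The prior is nonincreasing on $\{0,\dots,k-1\}$, and $\pi(0)\le A\Sigma$ for a constant $A\ge1$.

The uniform prior satisfies this assumption with $A=1$. Linear decay $\pi(r)\propto k-r$ satisfies it with $A=3/2$, and every decreasing truncated geometric prior satisfies it with $A=2$. Define
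$$
\Sigma_{\rm ord}=\Sigma\,(1+p/\Sigma)^{1/3}.
$$

**Theorem 5.3 (Lower bound for time-decay priors).** *Under Assumption 5.2,*
$$
\mathfrak M^{\rm ord}\ge c_A\min\Big\{1,\sqrt{\frac d{p(n\Sigma_{\rm ord}+k)}}\Big\}.
$$

To attain this bound, we reconstruct the cumulative count $M(t)=\sum_{i\le t}Y_i$. A report with a short delay reveals, through its rank, the count at almost its own time stamp. A maximum selects such reports. Let
$$
K=\frac1{\pi(0)},\qquad s=\max\{1,(pK)^{1/3}\},\qquad w=\lceil K/s\rceil,\qquad\nu=p\Big(1-\frac1s\Big),\tag{6}
$$
and, with $T_0=0$, define
$$
\widehat M(t)=\max\big\{j+\nu(t-T_j):\ 0\le j\le M,\ T_j\le t\big\}.\tag{7}
$$
Appendix I shows that the error of $\widehat M(t)$ is of order $s$.

Let $L$ be a sufficiently large integer depending only on $A$. If $s<2L$, we use the weights (5) with $a=\pi/\Sigma$. Otherwise, let $b=Lw$ and $t_l=2k+lb$ for $0\le l\le N=\lfloor(n-3k)/b\rfloor$. We take $I=(t_0,t_N]$ and
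$$
W_i=\frac{\widehat M(t_l)-\widehat M(t_{l-1})-pb}\theta\qquad\text{for }t_{l-1}<i\le t_l.\tag{8}
$$
The constant $\theta$ is chosen so that $\mathbb EB=p(1-p)$. It can be computed from $n$, $p$, and the delay laws.

**Theorem 5.4 (Upper bound for time-decay priors).** *Under Assumption 5.2, if $n\ge8k$, then*
$$
\mathbb ER(\widehat h)-\inf_{\mathcal H}R\le C_A\Big\{\frac{\mathfrak c_u}{\sqrt n}+(1+\mathfrak c_v)\sqrt{\frac p{n\Sigma_{\rm ord}}}\Big\}.
$$
*Hence, for $n\ge8k/\Sigma$,*
$$
\mathfrak M^{\rm ord}\asymp_A\min\Big\{1,\sqrt{\frac d{np\Sigma_{\rm ord}}}\Big\}.
$$

### 5.3 Efficiency bound for arbitrary priors

**Theorem 5.5.** *Fix $\pi$ and $p$. In the ordered setting, $\mathrm{Var}(g_i)$ converges to a limit $V>0$ as $\min\{i,n-i\}\to\infty$. There is a constant $C_0=C_0(\pi,p)$ such that, whenever $d\ge C_0$ and $n\ge C_0d$,*
$$
c\sqrt{\frac d{nV}}\le\mathfrak M^{\rm ord}\le C\sqrt{\frac d{nV}},
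$$
*where $c$ and $C$ are universal.*

## 6 Conclusion

We determined the statistical cost of replacing labels by attribution sets. An unordered set is worth $\Theta(\Sigma)$ labeled conversions for every prior. An ordered set has the same value under a smooth prior, but it is worth $\Theta(\Sigma(1+p/\Sigma)^{1/3})$ under a time-decay prior. The order in which a platform releases its reports can therefore change, by a polynomial factor, how much they reveal about the labels.

The matching bounds assume $n\ge8k/\Sigma$. For ordered priors outside the two explicit families, our characterization is implicit and requires large $d$ and $n/d$. Explicit rates for those priors and fast rates under realizability remain open.

## Appendix A. Related work

### A.1 Attribution sets and label proportions

The model and the weighting of positions in proportion to $\pi$ are due to Applebaum et al. (2026). Their bound holds with high probability and uses the distribution-dependent Rademacher complexity. Ours use its worst-case version, which is the relevant one for minimax rates.

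For disjoint bags with exact label counts, Busa-Fekete et al. (2025) and Applebaum et al. (2025) show that centering reduces the variance by a factor of the bag size. Theorem 4.2 carries this idea to overlapping windows. The lower bounds and the results for ordered sets require different arguments, since no bag count is observed.

In delayed-feedback models (Chapelle, 2014), a conversion is linked to its click once it arrives. Pike-Burke et al. (2018) study anonymous delays in bandits, where the learner can repeat an action until its effect becomes visible. Our learner has no control over the stream.

### A.2 PU learning and efficient estimation

Inverting a mixture of positive and negative distributions is basic to PU learning (Elkan and Noto, 2008; du Plessis et al., 2015). Residual corrections to inverse weighting go back at least to Robins et al. (1994). Kato et al. (2025) combine these ideas for hidden treatment indicators. We follow their strategy, but our proofs do not rely on their theorems.

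Local extrema are known to recover a diffusion path more accurately under one-sided noise than is possible under regular noise. Bibinger et al. (2016) obtain a cube-root rate for volatility estimation in this way, and the same mechanism underlies (7). The summation by parts in Appendix G is a standard device for exclusion processes (Kipnis and Landim, 1999).

## Appendix B. Auxiliary facts

We use four standard facts.

**(F1)** If $Z$ is a function of $Z'$ and of variables independent of $(Y_i,Z')$, then $\mathrm{Var}(\mathbb E[Y_i\mid Z])\le\mathrm{Var}(\mathbb E[Y_i\mid Z'])$.

**(F2)** If $\mathbb E[U\mid\mathcal G]=0$, then $\mathrm{Var}(\mathbb E[Y_i\mid\mathcal G])\le\mathbb E(Y_i-\mathbb EY_i-U)^2$.

Both follow from the conditional Jensen inequality.

**(F3)** For fixed points $x_i$ and real weights $\omega_i$,
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\varepsilon_i\omega_if(x_i)\Big|\le2\,\mathfrak c(\mathcal F)\|\omega\|_2.
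$$

By scaling and approximation, we may take $\mathcal F$ finite, $\|\omega\|_2=1$, and $\omega_i^2$ rational. In the definition of $\mathfrak c$, repeat $x_i$ exactly $m\omega_i^2$ times and let $m\to\infty$. The central limit theorem and Fatou's lemma give $\mathbb E\sup_f|\sum_iG_i\omega_if(x_i)|\le\mathfrak c(\mathcal F)$ for independent standard Gaussian $G_i$. Write $G_i=\varepsilon_i|G_i|$, apply Jensen's inequality, and use $\mathbb E|G_i|\ge1/2$.

**(F4)** Let $\xi_1,\dots,\xi_N$ be functions of the independent pairs $(Y_i,D_i)$, with $\|\xi_l\|_2\le\delta_0$. For each integer $x\ge1$, suppose that $\xi_l^{(x)}$ depends only on the clicks in a set $J_{l,x}$ and that $\|\xi_l-\xi_l^{(x)}\|_2\le\delta_x\to0$. Suppose also that $J_{l,x}$ increases with $x$ and is disjoint from $J_{l',x}$ when $|l-l'|>40x$. Then
$$
\mathrm{Var}\Big(\sum_l\xi_l\Big)^{1/2}\le9\sqrt N\sum_{x\ge1}\sqrt x\,(\delta_{x-1}+\delta_x).
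$$

To see this, write $\xi_l=\sum_x(\xi_l^{(x)}-\xi_l^{(x-1)})$ with $\xi_l^{(0)}=0$. At level $x$, each increment has norm at most $\delta_{x-1}+\delta_x$ and is correlated with at most $81x$ increments. Summing the standard deviations over $x$ gives the claim.

## Appendix C. Proof of Lemma 3.1

**Hard instance.** Let $d'=\lfloor d/2\rfloor\ge d/3$. Choose $2d'$ shattered points $x_{j,e}$, indexed by $j\le d'$ and $e\in\{\pm1\}$, and let $X$ be uniform on them. For $\sigma\in\{\pm1\}^{d'}$, set
$$
P_\sigma(Y=1\mid X=x_{j,e})=p(1+\gamma\sigma_je).
$$
Then $P_\sigma(Y=1)=p$. By (1), every classifier satisfies
$$
\mathrm{BER}(h)=\frac12-\frac\gamma{4(1-p)d'}\sum_j\sigma_j\big(h(x_{j,1})-h(x_{j,-1})\big).
$$
Some member of $\mathcal H$ makes every summand equal to one. Let $\widehat\sigma_j$ be the sign of $\widehat h(x_{j,1})-\widehat h(x_{j,-1})$, with ties broken arbitrarily. The excess balanced error is at least $\gamma/4$ times the fraction of indices with $\widehat\sigma_j\ne\sigma_j$.

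Draw $\sigma$ uniformly, and set $\zeta_i=\sigma_je$ when $X_i=x_{j,e}$. The $\zeta_i$ are independent uniform signs. Given $\zeta$, the labels are independent with means $q_i=p(1+\gamma\zeta_i)$. The features are independent of $\sigma$, and $(\sigma,X_{1:n})\to\zeta\to Z$ is a Markov chain. Hence the mutual information satisfies
$$
\mathsf I(\sigma;X_{1:n},Z)\le\mathsf I(\zeta;Z).
$$

**First information bound.** Independence of the $\zeta_i$ gives $\mathsf I(\zeta;Z)\le\sum_i\mathsf I(\zeta_i;Z\mid\zeta_{-i})$. Let $q'$ be obtained from $q$ by flipping $\zeta_i$, and let $P^Z_q$ be the law of $Z$ under $q$. By convexity of the KL divergence and the inequality $\mathrm{KL}\le\chi^2$,
$$
\mathsf I(\zeta_i;Z\mid\zeta_{-i})\le\tfrac12\,\mathbb E_\zeta\,\chi^2(P^Z_{q'}\,\|\,P^Z_q).
$$
The likelihood ratio of these two laws is
$$
1+\frac{q_i'-q_i}{q_i(1-q_i)}\big(\mathbb E_q[Y_i\mid Z]-q_i\big).
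$$
Since $|q_i'-q_i|=2\gamma p$ and $q_i(1-q_i)\ge3p/8$, we obtain $\mathsf I(\zeta;Z)\le15\gamma^2\mathcal V(\gamma)$.

**Second information bound.** Given $Y_{<i}$, the vector $\zeta_{<i}$ is independent of $(\zeta_i,Z)$. The chain rule, data processing, and $\mathrm{KL}\le\chi^2$ therefore give
$$
\mathsf I(\zeta;Z)\le\sum_i\mathsf I(\zeta_i;Z,Y_{<i})\le\sum_i\mathbb E\big(\mathbb E[\zeta_i\mid Z,Y_{<i}]\big)^2.
$$
Marginally, the labels are i.i.d. with mean $p$, and $\mathbb E[\zeta_i\mid Y_{1:n},Z]=\gamma(Y_i-p)/(1-p)$. Thus, $\mathsf I(\zeta;Z)\le4\gamma^2\mathcal V'$.

**Conclusion.** The hypothesis now implies that $\mathsf I(\zeta;Z)\le15d/400\le d'/8$. Let $e_j=\mathbb P(\widehat\sigma_j\ne\sigma_j)$. Fano's and Pinsker's inequalities, together with independence of the $\sigma_j$, yield
$$
2\sum_j(1/2-e_j)^2\le\sum_j\mathsf I(\sigma_j;\widehat\sigma_j)\le d'/8.
$$
The average of the $e_j$ is therefore at least $1/4$, and $\mathfrak M\ge\gamma/16$. ∎

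## Appendix D. Proof of Lemma 3.2

The first inequality is the usual bound for an empirical minimizer. Let $P_m$ be the empirical measure on $I$, and let $\overline Y$ be the average label on $I$. The weights $W_i-\overline W$ sum to zero, so (3) gives
$$
\begin{aligned}
\widehat R(h)-R(h)={}&(P_m-P)u_h+p(P_m-P)v_h+\big\{B-p(1-p)-\overline W(\overline Y-p)\big\}\Delta_h\\
&+\frac1m\sum_{i\in I}(W_i-\overline W)\big\{v_h(X_i)-\mathbb E[v_h(X_i)\mid Y_i]\big\}.
\end{aligned}
$$

By symmetrization, the first two terms have expected supremum at most $2(\mathfrak c_u+p\mathfrak c_v)/\sqrt m$.

For the third term, we have $|\Delta_h|\le2$ and $\mathbb E|B-p(1-p)|\le\sqrt{\kappa_2/m}$. The Cauchy–Schwarz inequality gives $\mathbb E|\overline W(\overline Y-p)|\le\sqrt{\kappa_1/m}$.

For the last term, condition on $(Y_{1:n},Z)$. The weights are then fixed, and the summands are independent and centered. Symmetrization and (F3) bound the conditional expected supremum by $4\mathfrak c_v\|W\|_2/m$. The expectation of this bound is at most $4\mathfrak c_v\sqrt{\kappa_1/m}$. ∎

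## Appendix E. Proof of Theorem 4.1

Fix $q\in[p/2,3p/2]^n$ and $2k<i\le n-2k$. All expectations in this proof are under $q$. Write $t_j=j+D_j$, $\pi_j(t)=\pi(t-j)$, and $o_j=q_j/(1-q_j)\le3$. Sums over $j$ below run over $0<|j-i|<k$, so they involve only regular clicks. Whenever $\pi_i(t)>0$,
$$
\sum_j\pi_j(t)=1-\pi_i(t).\tag{9}
$$

Define
$$
U=\sum_j\Big\{\frac{Y_i(1-Y_j)\,\pi_j(t_i)}{1-q_j}-\frac{o_i(1-Y_i)Y_j\,\pi_i(t_j)}{q_j}\Big\}.
$$
Let $\psi$ be any function of the counts. Let $N^{-ij}$ be the counts produced by all clicks other than $i$ and $j$, and let $\mathbf e_t$ denote a single report at $t$. After multiplication by $\psi(Z)$, each of the two fractions in the $j$-th summand has expectation
$$
q_i\sum_t\pi_i(t)\pi_j(t)\,\mathbb E\,\psi(N^{-ij}+\mathbf e_t).
$$
Hence $\mathbb E[U\mid Z]=0$.

Next, we have
$$
\frac{Y_i-q_i}{1-q_i}-U=Y_i\,\alpha-o_i(1-Y_i)\,\beta,
$$
where
$$
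\alpha=1-\sum_j\frac{(1-Y_j)\pi_j(t_i)}{1-q_j},\qquad\beta=1-\sum_j\frac{Y_j\pi_i(t_j)}{q_j}.
$$
Both $\alpha$ and $\beta$ are independent of $Y_i$.

By (9), conditional on $t_i$, the variable $\alpha$ has mean $\pi_i(t_i)$ and variance $\sum_jo_j\pi_j(t_i)^2\le3\Sigma$. Thus, $\mathbb E\alpha^2\le4\Sigma$. Again by (9), $\beta$ has mean $\Sigma$ and variance at most
$$
\sum_j\frac1{q_j}\sum_t\pi_j(t)\pi_i(t)^2\le\frac{2\Sigma}p.
$$
Thus, $\mathbb E\beta^2\le3\Sigma/p$. Applying (F2) to $(1-q_i)U$, we obtain
$$
\mathrm{Var}_q(\mathbb E_q[Y_i\mid Z])\le4q_i\Sigma+\frac{q_i^2}{1-q_i}\cdot\frac{3\Sigma}p\le33p\Sigma.
$$

Each of the at most $4k$ remaining clicks contributes at most $3p/2$. Therefore, $\mathcal V(1/2)\le33p(n\Sigma+k)$. Since $\mathcal V(\gamma)$ is nondecreasing in $\gamma$, Lemma 3.1 completes the proof. ∎

## Appendix F. Proof of Theorem 4.2

Here, $m=n-4k\ge n/2$. Let $\phi_{ij}$ be the centered version of $Y_j\,a(j+D_j-i)$. It is a function of click $j$, and it vanishes unless $|j-i|<k$. We have $W_i=\sum_j\phi_{ij}$, so
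$$
\mathbb EW_i^2=\sum_j\mathbb E\phi_{ij}^2\le p\sum_j\sum_t\pi(t-j)\,a(t-i)^2=p\|a\|_2^2.
$$
Moreover, $\mathbb E[W_i(Y_i-p)]=p(1-p)\sum_ra(r)\pi(r)=p(1-p)$.

Decompose
$$
mB=\sum_{i\in I}\phi_{ii}(Y_i-p)+\sum_{i\in I}\sum_{j\ne i}\phi_{ij}(Y_i-p).
$$
The first sum has independent terms and variance at most $mp\|a\|_2^2$. Two terms of the second sum are orthogonal unless they involve the same unordered pair $\{i,j\}$. Its variance is therefore at most $2p\sum_{i,j}\mathbb E\phi_{ij}^2\le mp\|a\|_2^2$.

Lemma 3.2 thus applies with $\kappa_1=\kappa_2=4p\|a\|_2^2$. The term $p$ is absorbed because $\|a\|_2\ge\Sigma^{-1/2}\ge1$. ∎

## Appendix G. Proof of Theorem 5.1

By Lemma 3.1, it suffices to prove that $\mathcal V'\le Cp(n\rho+k)$. This is immediate if $\rho\ge1$, so assume that $\rho<1$.

Let $\lambda=\sum_r\sqrt{\pi(r)\pi(r-1)}=1-\rho^2/2\ge1/2$, and define the probability mass function $f(r)=\sqrt{\pi(r)\pi(r-1)}/\lambda$. On the support of $\pi$, set $\alpha(r)=f(r)/\pi(r)$ and $\beta(r)=f(r+1)/\pi(r)$. Under $\pi$, both functions have mean one and variance at most $\lambda^{-2}-1\le4\rho^2$.

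For regular clicks $t$ and $t+1$, define
$$
U_t=Y_t(1-Y_{t+1})\,\alpha(D_t)-Y_{t+1}(1-Y_t)\,\beta(D_{t+1}).
$$
In each of the two terms, the pair of clicks produces exactly one report. This report occupies the same place in the ordered list, and it equals $t+r$ with total weight $p(1-p)f(r)$. Hence $\mathbb E[U_t\mid Z,Y_{<t}]=0$.

Write $U_t=Y_t-Y_{t+1}+\eta_t$. Given the labels, the $\eta_t$ are centered, and $\eta_t$ and $\eta_{t'}$ are independent when $|t-t'|\ge2$. Also, $\mathbb E\eta_t^2\le8p\rho^2$.

Let $J=\lceil1/\rho\rceil$. The Cauchy–Schwarz inequality gives $k^{-1/2}\le\max_r\sqrt{\pi(r)}\le\sqrt k\,\rho$, so $J\le k$. For $k<i\le n-2k$, set $c_l=1-(l+1)/J$. Summation by parts gives
$$
Y_i-p-\sum_{l=0}^{J-2}c_lU_{i+l}=\frac1J\sum_{l=0}^{J-1}(Y_{i+l}-p)-\sum_{l=0}^{J-2}c_l\eta_{i+l}.
$$
The right side has second moment at most $p/J+24Jp\rho^2\le Cp\rho$. By (F2), $\mathrm{Var}(\mathbb E[Y_i\mid Z,Y_{<i}])\le Cp\rho$. The at most $3k$ remaining clicks contribute at most $p$ each. ∎

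## Appendix H. Proof of Theorem 5.3

We use the quantities in (6). They satisfy
$$
K/s\le w\le\min\{2K/s,\,k\},\qquad pw\le2s^2,\qquad pw\ge s^2\ \text{ if }s>1.\tag{10}
$$
Fix $q\in[p/2,3p/2]^n$. Take three consecutive blocks $\mathcal B_1,\mathcal B_2,\mathcal B_3$, each consisting of $w$ regular clicks, and let $\mathcal B$ be their union. Let $Z'$ be the ordered list of reports produced by $\mathcal B$. We will prove that
$$
\sum_{i\in\mathcal B_1}\mathrm{Var}_q(\mathbb E_q[Y_i\mid Z'])\le Cp.\tag{11}
$$

**Step 1: Fluctuations of the counts.** For $a=1,2,3$, let $\Lambda_a$ be $1/s$ times the maximum of $|\sum_i(Y_i-q_i)|$ over initial segments of $\mathcal B_a$. For $\lambda>0$,
$$
\mathbb E\exp\Big(\pm\frac\lambda s\sum_{i\in\mathcal B_a}(Y_i-q_i)\Big)\le\exp\big(3s^2(e^{\lambda/s}-1-\lambda/s)\big)\le\exp(3e^\lambda).
$$
By Doob's inequality, $\mathbb Ee^{\lambda\Lambda_a}$ is bounded by a constant depending only on $\lambda$.

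We also have
$$
\max_l\ \mathbb P\Big(\sum_{i\in\mathcal B_a}Y_i=l\Big)\le\frac Cs.\tag{12}
$$
This is trivial when $s=1$. Otherwise, the sum has variance $v\ge3s^2/8$. Its characteristic function has modulus at most $e^{-v(1-\cos t)}$, and Fourier inversion gives (12).

**Step 2: A dominating measure.** Let $\mu(t)=\sum_{i\in\mathcal B,\,i\le t}q_i$, and let $\mu_*=\sum_{i\in\mathcal B}q_i\le9pw/2$. For integers $j,x\ge1$, define
$$
I_{j,x}=\{t\in\mathcal B:|j-\mu(t)|\le sx\},\qquad f_{j,x}(z)=\max_{t\in I_{j,x}}\pi(z-t),
$$
where an empty maximum is zero. The set $I_{j,x}$ is an interval of diameter at most $\ell_x=\min\{3w,\,4sx/p\}$. Because $\pi$ is nonincreasing, $\sum_zf_{j,x}(z)\le1+\ell_x/K$.

For a list $z=(z_1,\dots,z_l)$, define
$$
Q_x(z)=\mathbb 1[\,|l-\mu_*|\le sx\,]\prod_{j=1}^lf_{j,x}(z_j).
$$
At most $3sx$ lengths $l$ are allowed. Each of them satisfies
$$
\frac{l\,\ell_x}K\le\frac{(9pw/2)(4sx/p)+sx\cdot3w}K=\frac{21sxw}K\le42x.
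$$
Hence $Q_x$ has total mass at most $3sxe^{42x}$, and $Q=\sum_{x\ge1}e^{-43x}Q_x$ has total mass at most $3s$.

Now fix the labels $y$ on $\mathcal B$, and let $x=\lfloor\Lambda_1+\Lambda_2+\Lambda_3\rfloor+1$. The $j$-th conversion in $\mathcal B$ lies in $I_{j,x}$, and the number of conversions is within $sx$ of $\mu_*$. Therefore,
$$
\mathbb P(Z'=z\mid Y_{\mathcal B}=y)\le\mathbb 1\Big[\sum_{i\in\mathcal B}y_i=l\Big]\,e^{43x}\,Q(z).
$$
We average this inequality over the labels in $\mathcal B_2$ and $\mathcal B_3$, using $e^{43(\Lambda_2+\Lambda_3)}\le e^{86\Lambda_2}+e^{86\Lambda_3}$. For each of these two terms, we apply (12) to the other block. This yields
$$
\mathbb P(Z'=z\mid Y_{\mathcal B_1})\le C\,F\,\frac{Q(z)}s,\qquad F=e^{43\Lambda_1}.\tag{13}
$$

**Step 3: Proof of (11).** Let $\widetilde Y=(Y_i-q_i)_{i\in\mathcal B_1}$. Let $\omega(z)$ be a unit vector in the direction of $\mathbb E[\widetilde Y\mid Z'=z]$, chosen arbitrarily if this vector is zero. By Jensen's inequality, (13), and the bound on the mass of $Q$,
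$$
\mathbb E\big\|\mathbb E[\widetilde Y\mid Z']\big\|_2^2\le\mathbb E\langle\omega(Z'),\widetilde Y\rangle^2\le C\sup_{\|\omega\|_2=1}\mathbb E\big[F\langle\omega,\widetilde Y\rangle^2\big].
$$

We expand the square. Changing one label changes $\Lambda_1$ by at most one. Hence $F$ is within a factor $e^{43}$ of a variable independent of $Y_i$, and $\mathbb E[F\widetilde Y_i^2]\le Cp$. The diagonal terms thus contribute at most $Cp$. By orthogonality, the off-diagonal terms contribute at most
$$
\|F\|_2\,\Big\|\sum_{i\ne j}\omega_i\omega_j\widetilde Y_i\widetilde Y_j\Big\|_2\le C\Big(\sum_{i\ne j}\omega_i^2\omega_j^2q_iq_j\Big)^{1/2}\le Cp.
$$
This proves (11).

**Step 4: Summation.** By (F1), (11) also holds with $Z$ in place of $Z'$. All but at most $5k$ clicks can be partitioned into blocks that serve as $\mathcal B_1$. Since $\Sigma\le1/K\le A\Sigma$, we obtain
$$
\mathcal V(1/2)\le Cp(n/w+k)\le Cp(ns/K+k)\le CAp(n\Sigma_{\rm ord}+k).
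$$
Lemma 3.1 completes the proof. ∎

## Appendix I. Proof of Theorem 5.4

If $s<2L$, then $p/\Sigma\le ApK\le A(2L)^3$. In this case, $\Sigma_{\rm ord}\asymp_A\Sigma$, and Theorem 4.2 applies. Assume from now on that $s\ge2L$. Then $pK=s^3$ and $s^2\le pw\le2s^2$. Moreover, $b\le2LK/s\le k$, so $m=Nb\ge n/2$.

**Step 1: Short delays.** The set $\mathcal S=\{r:\pi(r)\ge\pi(0)/(2A)\}$ is an initial segment. From
$$
\frac{\pi(0)}A\le\Sigma\le\pi(0)\,\pi(\mathcal S)+\frac{\pi(0)}{2A},
$$
we obtain $\pi(\mathcal S)\ge1/(2A)$. The set $\{0,\dots,\lfloor s/p\rfloor\}$ either contains $\mathcal S$ or is contained in it. In both cases, a regular click satisfies
$$
\mathbb P(D_i\le s/p)\ge\frac1{2As^2}.\tag{14}
$$

**Step 2: Error of the reconstructed count.** Fix $2k\le t\le n-k$, and let
$$
S_u=\nu u-\big(M(t)-M(t-u)\big),\qquad0\le u\le t.
$$
Set $D_0=0$. Call $u$ *admissible* if $u=t$, or if $Y_{t-u}=1$ and $D_{t-u}\le u$. A conversion at $t-u$ has rank $M(t-u)$, so (7) gives
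$$
e_t:=\widehat M(t)-M(t)=\max_{u\text{ admissible}}\,(S_u-\nu D_{t-u}).
$$

We have $\mathbb Ee^{(\nu-Y_i)/s}\le\exp\big(\nu/s+p(e^{-1/s}-1)\big)\le e^{-p/(2s^2)}$. Thus, $e^{S_u/s}$ is a supermartingale. Its maximal inequality gives, for all real $y$ and integers $u_0\ge0$,
$$
\mathbb P\Big(\max_{u\ge u_0}S_u\ge ys\Big)\le\exp\Big(-y-\frac{pu_0}{2s^2}\Big).\tag{15}
$$

For an integer $x\ge1$, consider the following three events.

1. *There is an admissible $u\le4xw$ with $\nu D_{t-u}\le s$.* If $t\le4xw$, take $u=t$. Otherwise, the clicks $t-u$ with $xw\le u<2xw$ are regular. Any conversion among them with delay at most $s/p\le w$ suffices. By (14), the event fails with probability at most $e^{-x/(2A)}$.

2. *For all $u\le\min\{4xw,t\}$, we have $S_u\ge-17xs$.* The variable $-S_u$ is a centered Bernoulli sum plus $pu/s\le8xs$. Apply Doob's inequality with exponent $1/s$. The centered sum exceeds $9xs$ somewhere in this range with probability at most $\exp(-9x+4xwp/s^2)\le e^{-x}$.

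3. *For all $u\ge40xw$, we have $S_u<-18xs$.* By (15), this fails with probability at most $e^{-2x}$.

On the intersection of these events, $e_t$ equals
$$
e_t^{(x)}:=\max\Big\{-18xs,\ \max_{u<40xw,\ u\text{ admissible}}(S_u-\nu D_{t-u})\Big\}.
$$
This variable depends only on the clicks in $(t-40xw,\,t]$, and $|e_t^{(x)}|\le18xs+\max_uS_u$.

We have shown that $\mathbb P(e_t\ne e_t^{(x)})\le3e^{-x/(2A)}$, which also bounds the lower tail of $e_t$. Inequality (15) with $u_0=0$ bounds its upper tail. Integrating these tails and applying Hölder's inequality gives
$$
\|e_t\|_8\le C_As,\qquad\|e_t-e_t^{(x)}\|_4\le C_A\,s\,x\,e^{-x/(16A)}.\tag{16}
$$
The constants in (16) do not depend on $L$.

**Step 3: Conditions of Lemma 3.2.** Let $G_l=M(t_l)-M(t_{l-1})-pb$ and $\widehat G_l=G_l+e_{t_l}-e_{t_{l-1}}$. Then $W_i=\widehat G_l/\theta$ on the $l$-th block. By (16),
$$
\mathbb E[\widehat G_lG_l]\ge bp(1-p)-2C_As\sqrt{bp(1-p)}.
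$$
Since $bp(1-p)\ge Ls^2/2$, we can fix $L=L(A)$ so that the right side is at least $bp(1-p)/2$. The normalizing constant then satisfies
$$
\theta=\frac{\sum_l\mathbb E[\widehat G_lG_l]}{mp(1-p)}\ge\frac12.
$$
Both $\|G_l\|_4$ and $\|\widehat G_l\|_4$ are at most $C_As$, so we may take $\kappa_1=C_As^2$.

Apply (F4) to $\xi_l=\widehat G_lG_l$, with approximations obtained by replacing each $e_t$ by $e_t^{(x)}$. These depend only on the clicks in $(t_{l-1}-40xw,\,t_l]$. By (16), we may take $\delta_x=C_As^2(1+x)e^{-x/(16A)}$. Hence
$$
\mathrm{Var}(B)\le\frac{C_ANs^4}{m^2}=\frac{C_As^4}{mb}\le\frac{C_As^2}m,
$$
and we may also take $\kappa_2=C_As^2$.

Finally, $p/\Sigma\ge pK\ge1$ implies that $s^2\le(p/\Sigma)^{2/3}\le2p/\Sigma_{\rm ord}$. Lemma 3.2 gives the upper bound. The minimax statement follows from (1) and Theorem 5.3. ∎

## Appendix J. Proof of Theorem 5.5

**Locality.** Call an integer $t$ a *cut* if no report lies in $\{t,\dots,t+k-1\}$. At a cut, conversions at or before $t$ have reports smaller than $t$, and later conversions have reports at least $t+k$.

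Suppose that $t<i\le t'$, where $t$ and $t'$ are cuts. In every configuration consistent with $Z$, the reports between $t$ and $t'$ are exactly those produced by the clicks in $(t,t']$. The joint probability of the labels and $Z$ therefore factorizes across the cuts. Consequently, $g_i$ is determined by the ordered sublist between them.

Let $Z_{i,r}$ be the ordered list produced by the clicks in $[i-r,i+r]$, and let $g_{i,r}=\mathbb E[Y_i\mid Z_{i,r}]$. The same factorization shows that $g_i=g_{i,r}$ whenever there are cuts with $i-r\le t<i\le t'\le i+r$.

An integer $t$ is a cut if $(t-k,t+k)$ contains no conversion. This event has probability at least $4^{-k}$, and such events are independent for values of $t$ spaced $2k$ apart. Hence, uniformly in $i$ and $n$,
$$
\mathbb P(g_i\ne g_{i,r})\le C_ke^{-c_kr}.\tag{17}
$$

When all clicks in $[i-r,i+r]$ are regular, $V_r=\mathrm{Var}(g_{i,r})$ does not depend on $i$ or $n$. By (17), $V_r$ converges to a limit $V$, and $\mathrm{Var}(g_i)\to V$ as $\min\{i,n-i\}\to\infty$. Applying the Cauchy–Schwarz inequality to $g_i$ and the weights in Appendix F gives $V\ge p(1-p)^2\Sigma>0$.

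**Lower bound.** Fix $r$ with $V_r\le2V$. For regular windows, $\mathrm{Var}_q(\mathbb E_q[Y_i\mid Z_{i,r}])$ is a fixed continuous function of $q_{i-r},\dots,q_{i+r}$. Thus, there is a $\gamma_0\in(0,1/2]$ such that this function is at most $3V$ whenever $\max_j|q_j-p|\le\gamma_0p$. By (F1), for sufficiently large $n$,
$$
\mathcal V(\gamma_0)\le3nV+2(k+r)\le4nV.
$$
Apply Lemma 3.1 with $\gamma=\sqrt{d/(1600nV)}$. This value is at most $\gamma_0$ when $n\ge C_0d$ and $C_0$ is sufficiently large.

**Upper bound.** Let $\overline V=n^{-1}\sum_i\mathrm{Var}(g_i)$, which is at least $V/2$ for sufficiently large $n$. In (4), take
$$
I=\{1,\dots,n\},\qquad W_i=\frac{p(1-p)(g_i-p)}{\overline V}.
$$
Then $\mathbb EB=p(1-p)$, and we may take $\kappa_1=2p^2/V$. By (17) and (F4), $\mathrm{Var}(B)\le\kappa_2/n$ for a constant $\kappa_2$ depending only on $\pi$ and $p$. Since $V\le1$, Lemma 3.2 and (1) give
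$$
\mathfrak M^{\rm ord}\le C\sqrt{\frac d{nV}}+\frac Cp\sqrt{\frac{\kappa_2}n}.
$$
The first term dominates once $d\ge\kappa_2V/p^2$. ∎
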